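# A SHORT PROOF OF THE CONVERGENCE RATE OF RELAXED BOUNDARY SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

Oehlert (1992) proved that relaxed boundary smoothing splines of order $m\ge4$, suitably tuned, have integrated mean squared error of order $n^{-4m/(4m+1)}$. His setting has equally spaced data, uncorrelated errors of constant variance and a regression function with $2m$ square integrable derivatives, subject to no boundary conditions. We give an elementary proof of this theorem that applies to every $m\ge2$. Both bias and variance are bounded by one local inequality, which follows from Taylor's formula on a graded partition. The proof uses no eigenvalues, embedding theorems or quadrature estimates.

*AMS subject classifications.* Primary 62G07; secondary 62G20.
*Key words and phrases.* Smoothing splines, boundary bias, graded partition, sampling inequality.

## 1. Introduction and summary.

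Suppose that we observe $y_i=\mu(x_i)+\varepsilon_i$ at the points $x_i=(2i-1)/2n$, $i=1,\dots,n$, where the errors are uncorrelated with mean zero and variance $\sigma^2$. The risk of an estimator $\hat\mu$ is
$$\mathrm{IMSE}(\hat\mu)=E\|\hat\mu-\mu\|^2,$$
where $\|\cdot\|$ is the norm of $L_2(0,1)$. Write $H^k$ for the functions on $[0,1]$ whose derivatives of order less than $k$ are absolutely continuous and whose $k$th derivative is square integrable.

When $\mu\in H^{2m}$, the optimal rate is $n^{-4m/(4m+1)}$ [Stone (1982)]. The ordinary smoothing spline of order $m$ falls short of it unless $\mu$ satisfies the natural boundary conditions [Rice and Rosenblatt (1983), Utreras (1988a)]. Oehlert (1992) removed this defect by letting the penalty vanish at the endpoints. Put
$$w(t)=t^m(1-t)^m,\qquad J(h)=\int_0^1 w(t)\,h^{(m)}(t)^2\,dt.$$
Let $W$ consist of the functions $h$ on $(0,1)$ such that $h,\dots,h^{(m-1)}$ are locally absolutely continuous and $J(h)<\infty$. The *relaxed boundary smoothing spline* $g_\lambda$ is the minimizer over $g\in W$ of
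$$\frac1n\sum_{i=1}^n\bigl(y_i-g(x_i)\bigr)^2+\lambda J(g).$$

Oehlert showed that $g_\lambda$ attains the optimal rate when $m\ge4$. His proof passes to a continuous regularization problem and diagonalizes it with Legendre polynomials. It then returns to the discrete problem through weighted Sobolev embeddings, quadrature formulae and two theorems from an unpublished manuscript of Speckman (1981). We work with the discrete problem throughout and obtain his theorem in the following finite sample form.

**THEOREM.** *In the model above, let $m\ge2$ and $\mu\in H^{2m}$. Put $\mu^*=(w\mu^{(m)})^{(m)}$ and $C=18\cdot4^m$. If*
$$0<\lambda\le1\qquad\text{and}\qquad n\lambda^{1/m}\ge64m^2,\tag{1}$$
*then $g_\lambda$ exists, is unique and satisfies*
$$\frac{c\,\sigma^2}{n\lambda^{1/(2m)}}\;\le\;\mathrm{IMSE}(g_\lambda)\;\le\;C^2\lambda^2\|\mu^*\|^2+\frac{4C\sigma^2}{n\lambda^{1/(2m)}},\tag{2}$$
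*where $c>0$ depends only on $m$. In particular, if $\lambda\asymp n^{-2m/(4m+1)}$, then $\mathrm{IMSE}(g_\lambda)=O(n^{-4m/(4m+1)})$, and this order is exact when $\sigma>0$.*

The idea is to cut $(0,1)$ into about $\lambda^{-1/(2m)}$ cells that shrink toward the endpoints at the pace dictated by $w$. On each cell, the size of a function is controlled by its values at the design points and its penalty on that cell. Summing over the cells gives the inequality needed for the bias. Each cell also contributes $O(\sigma^2/n)$ to the integrated variance. Section 2 contains the proof and some extensions, and Section 3 gives an example.

The closest earlier work, after Oehlert's, is that of Eggermont and LaRiccia. Their 2006 paper treats ordinary splines by an energy identity and reproducing kernel bounds, together with a comparison of design sums and integrals. Their book [Eggermont and LaRiccia (2009), Chapter 13] also treats relaxed boundary splines. I cite that chapter from memory and have not been able to consult it. As I recall, it retains the Legendre expansion and a quadrature estimate, and it is not confined to $m\ge4$. I therefore claim no priority for the range of $m$. The contribution here is a proof that needs neither of those tools.

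The separate ingredients are familiar. The integration by parts in the bias bound is Oehlert's. Bounds on a function in terms of its samples and a Sobolev seminorm appear in Utreras (1988b) and Wendland and Rieger (2005). The use of Markov's inequality to control a polynomial by its samples is the norming set argument of Jetter, Stöckler and Ward (1999). Partitions with mesh proportional to $\sqrt{t(1-t)}$ are standard in approximation theory; see Ditzian and Totik (1987).

## 2. Proof of theorem.

We first state the local inequality and deduce the theorem from it. The inequality itself is proved in the lemma at the end of the section. Condition (1) is assumed throughout.

For $f,h\in W$, define
$$\langle f,h\rangle_n=\frac1n\sum_{i=1}^nf(x_i)h(x_i),\qquad J(f,h)=\int_0^1wf^{(m)}h^{(m)},$$
$$Q(f,h)=\langle f,h\rangle_n+\lambda J(f,h).$$
We write $Q(h)=Q(h,h)$, $\|h\|_n^2=\langle h,h\rangle_n$ and $\langle y,h\rangle_n=n^{-1}\sum y_ih(x_i)$. The part of $Q(h)$ that comes from an interval $I$ is
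$$Q_I(h)=\frac1n\sum_{x_i\in I}h(x_i)^2+\lambda\int_Iw\,(h^{(m)})^2.$$

Let $\beta=\lambda^{1/(2m)}$ and $K=\lceil1/\beta\rceil$, so that $1/\beta\le K\le2/\beta$. The *cells* are the open intervals
$$\left(\frac{(j-1)^2}{2K^2},\ \frac{j^2}{2K^2}\right),\qquad j=1,\dots,K,$$
and their reflections about $1/2$. These $2K$ intervals are disjoint and cover all but finitely many points of $(0,1)$. The local inequality states that, for every cell $I$ and every $h\in W$,
$$|I|\,\sup_Ih^2\le C\,Q_I(h).\tag{3}$$
Summing (3) over the cells gives
$$\|h\|^2\le C\,Q(h).\tag{4}$$

By (3) and continuity, $Q^{1/2}$ is a norm that dominates a multiple of the supremum norm. A Cauchy sequence for this norm converges uniformly, and its $m$th derivatives converge in $L_2(w\,dt)$. Hence $W$ is a Hilbert space with inner product $Q$, and point evaluations are continuous. The criterion defining $g_\lambda$ equals $Q(g)-2\langle y,g\rangle_n$ plus a constant. It therefore has a unique minimizer, characterized by
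$$Q(g_\lambda,h)=\langle y,h\rangle_n\qquad\text{for all }h\in W.\tag{5}$$

Replacing $g_\lambda$ on $(0,x_1)$ and $(x_n,1)$ by its Taylor polynomials of degree $m-1$ at $x_1$ and $x_n$ does not increase the criterion. By uniqueness, $g_\lambda$ already equals these polynomials there. Since $w$ is bounded away from zero on $[x_1,x_n]$, it follows that $g_\lambda\in H^m$ for every data vector. In particular, minimizing over any space between $H^m$ and $W$ gives the same estimator.

**PROPOSITION 1.** *The bias $e=Eg_\lambda-\mu$ satisfies $\|e\|\le C\lambda\|\mu^*\|$.*

PROOF. By linearity, $Eg_\lambda$ is the fit to the noiseless data $\mu(x_i)$. Thus $e\in H^m$, and (5) gives $Q(e,h)=-\lambda J(\mu,h)$ for all $h\in W$. Taking $h=e$,
$$Q(e)=-\lambda\int_0^1w\mu^{(m)}e^{(m)}.\tag{6}$$
The function $w\mu^{(m)}$ belongs to $H^m$. Its derivatives of orders $0,\dots,m-1$ vanish at $0$ and $1$, because those of $w$ do. So we may integrate by parts $m$ times in (6) with no boundary terms. Together with (4), this yields
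$$\|e\|^2\le C\,Q(e)=C\lambda\left|\int_0^1\mu^*e\right|\le C\lambda\|\mu^*\|\,\|e\|.\qquad\square$$

**PROPOSITION 2.** *For some $c>0$ depending only on $m$,*
$$\frac{c\,\sigma^2}{n\beta}\le\int_0^1\operatorname{Var}g_\lambda(x)\,dx\le\frac{4C\sigma^2}{n\beta}.$$

PROOF. Let $x$ lie in a cell $I$, and let $k_x\in W$ represent evaluation at $x$, so that $Q(h,k_x)=h(x)$ for all $h\in W$. By (3), $Q(k_x)^2=k_x(x)^2\le C\,Q(k_x)/|I|$. Hence
$$Q(k_x)\le C/|I|.\tag{7}$$
By (5), $g_\lambda(x)=\langle y,k_x\rangle_n$, and therefore
$$\operatorname{Var}g_\lambda(x)=\frac{\sigma^2}{n}\|k_x\|_n^2\le\frac{C\sigma^2}{n|I|}.\tag{8}$$
Each of the $2K\le4/\beta$ cells thus contributes at most $C\sigma^2/n$ to the integral. This proves the upper bound.

The lower bound serves only to show that the rate is exact. Suppose that $1/4<x<1/2$. The index of the cell containing $x$ satisfies $j\ge K/2$, so $|I|\ge j/(2K^2)\ge\beta/8$, and (7) gives $Q(k_x)\le8C/\beta$. Fix a smooth function $\phi$ supported in $[-1,1]$ with $|\phi|\le1=\phi(0)$. For $A\ge1$, put $h(t)=\phi((t-x)/(A\beta))$. Since $w\le1$ and $n\beta\ge1$,
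$$\lambda J(h)\le A^{1-2m}\beta\int(\phi^{(m)})^2,\qquad\|h\|_n^2\le2A\beta+\frac1n\le3A\beta.$$
Choose $A$, depending only on $m$, so large that
$$|\lambda J(h,k_x)|^2\le\lambda J(h)\,Q(k_x)\le8CA^{1-2m}\int(\phi^{(m)})^2\le\frac14.$$
As $Q(h,k_x)=h(x)=1$, we get $\langle h,k_x\rangle_n\ge1/2$, whence $\|k_x\|_n^2\ge1/(12A\beta)$. Integrating the equality in (8) over $(1/4,1/2)$ gives the lower bound with $c=1/(48A)$. $\square$

The IMSE is the sum of $\|e\|^2$ and the integrated variance, so the two propositions give (2). If $\lambda\asymp n^{-2m/(4m+1)}$, then $n\lambda^{1/m}\asymp n^{(4m-1)/(4m+1)}$ and (1) holds for all large $n$. Both $\lambda^2$ and $1/(n\beta)$ are then of order $n^{-4m/(4m+1)}$. The theorem follows.

REMARK 1. Suppose only that $\mu\in H^m$. The Cauchy–Schwarz inequality applied to (6) gives $Q(e)\le\lambda J(\mu)$, so $\|e\|^2\le C\lambda J(\mu)$. With Proposition 2, this gives the rate $n^{-2m/(2m+1)}$ when $\lambda\asymp n^{-2m/(2m+1)}$.

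REMARK 2. The theorem holds, with other constants, if $w$ is replaced by a weight $v\in C^m[0,1]$ such that $v/w$ is bounded above and away from zero. Indeed, (3) changes only by a constant factor, and the derivatives of $v$ of order less than $m$ still vanish at the endpoints. Such a weight may be constant away from the boundary. Oehlert (1992, Remarks 1 and 2) raised the question of other weights, where his method lacked the necessary eigenvalue asymptotics.

REMARK 3. For the upper bound, equal spacing is used only to count design points in the lemma. Suppose instead that the $x_i$ lie in $(0,1)$ and that each open subinterval of length $L$ contains at least $\kappa nL-1$ of them, where $0<\kappa\le1$. This holds when the $x_i$ are the $(2i-1)/2n$ quantiles of a density bounded below by $\kappa$. The same proof then gives the upper bound in (2) with $C/\kappa$ in place of $C$, provided that $\lambda\le1$ and $\kappa n\lambda^{1/m}\ge64m^2$. This is the situation of Oehlert's Remark 3.

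REMARK 4. The argument determines the order of the IMSE, as Oehlert's theorem does. It does not give the leading constants, which are the subject of his Propositions 2 and 3.

It remains to prove the local inequality. We use Markov's inequality [DeVore and Lorentz (1993), Chapter 4]: if $p$ is a polynomial of degree at most $d$, then $\max|p'|\le(2d^2/\ell)\max|p|$ on any closed interval of length $\ell$.

**LEMMA.** *If $m\ge2$ and (1) holds, then (3) holds for every cell $I$ and every $h\in W$.*

PROOF. By symmetry we may take $I=(a,b)\subset(0,1/2)$, with $b=j^2/(2K^2)$ and length $\ell=(2j-1)/(2K^2)$. The cells were chosen so that
$$\frac{2\ell^2}{b}=\frac{(2j-1)^2}{j^2K^2}\le4\beta^2,\qquad n\ell\ge\frac{n\beta^2}{8}\ge8m^2.\tag{9}$$

Let $p$ be the Taylor polynomial of $h$ of degree $m-1$ at $b$. By Taylor's formula,
$$\sup_I|h-p|\le r,\qquad\text{where }r=\int_a^b(t-a)^{m-1}|h^{(m)}(t)|\,dt.$$
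For $t\in I$ we have $t\ge b(t-a)/\ell$, and so $w(t)\ge(t/2)^m\ge\bigl(b/(2\ell)\bigr)^m(t-a)^m$. The Cauchy–Schwarz inequality and (9) now give
$$\begin{aligned}\ell r^2&\le\ell\left(\frac{2\ell}{b}\right)^m\int_a^b(t-a)^{m-2}\,dt\int_Iw\,(h^{(m)})^2\\&\le\left(\frac{2\ell^2}{b}\right)^m\int_Iw\,(h^{(m)})^2\le4^m\lambda\int_Iw\,(h^{(m)})^2.\end{aligned}\tag{10}$$
Here we used $m\ge2$. The calculation includes the end cell, where $a=0$.

Let $M=\max_{[a,b]}|p|$. Markov's inequality gives $|p'|\le2m^2M/\ell$ on $[a,b]$. Hence $|p|\ge M/2$ on an open interval $I'\subset I$ of length $\ell/(4m^2)$ adjacent to a point where $|p|=M$. By (9), $n|I'|\ge2$, so the number of design points in $I'$ is at least $n|I'|-1\ge n\ell/(8m^2)$. At each such point $x_i$,
$$\sup_I|h|\le M+r\le2|p(x_i)|+r\le2|h(x_i)|+3r,$$
and therefore $\sup_Ih^2\le8h(x_i)^2+18r^2$. Average over these points, multiply by $\ell$ and apply (10) to obtain
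$$\ell\sup_Ih^2\le\frac{64m^2}{n}\sum_{x_i\in I}h(x_i)^2+18\cdot4^m\lambda\int_Iw\,(h^{(m)})^2.$$
Since $64m^2\le18\cdot4^m=C$ for $m\ge2$, this proves (3). $\square$

## 3. An example.

Take $m=2$, $\sigma>0$ and $\mu(t)=t^2$. Since $\mu''$ does not vanish at the endpoints, the ordinary cubic smoothing spline converges only at the rate $n^{-5/6}$ [Rice and Rosenblatt (1983)]. For the relaxed boundary spline, $\mu^*(t)=4(1-6t+6t^2)$ and $\|\mu^*\|^2=16/5$. With $\lambda=n^{-4/9}$, condition (1) becomes $n^{7/9}\ge256$, and the theorem gives
$$c\,\sigma^2\,n^{-8/9}\le\mathrm{IMSE}(g_\lambda)\le\left(\tfrac{16}{5}C^2+4C\sigma^2\right)n^{-8/9},\qquad C=288.$$
The constants are crude, but the exponent is the optimal one for $H^4$.

## REFERENCES

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

DITZIAN, Z. and TOTIK, V. (1987). *Moduli of Smoothness.* Springer, New York.

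EGGERMONT, P. P. B. and LARICCIA, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 220–237.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2009). *Maximum Penalized Likelihood Estimation, Volume II: Regression.* Springer, New York.

JETTER, K., STÖCKLER, J. and WARD, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* **68** 733–747.

OEHLERT, G. W. (1992). Relaxed boundary smoothing splines. *Ann. Statist.* **20** 146–160.

RICE, J. and ROSENBLATT, M. (1983). Smoothing splines: Regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

SPECKMAN, P. (1981). The asymptotic integrated mean square error for smoothing noisy data by splines. Unpublished manuscript.

STONE, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

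UTRERAS, F. (1988a). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* **54** 235–249.

UTRERAS, F. (1988b). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* **52** 1–27.

WENDLAND, H. and RIEGER, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.* **101** 729–748.
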